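Claude

*Autonomous unpublished manuscript*

*Short Communication*

# ON THE BEST CONDITIONING OF ORACLE-BASED CONCAVE PENALTIES FOR OPTIMIZATION OVER THE EFFICIENT SET

## 1. INTRODUCTION

Given a polytope $X\subset R^n$ and a $(p\times n)$-matrix $C$, call $x\in X$ *efficient* if no $y\in X$ satisfies $Cy\ge Cx$, $Cy\ne Cx$. Write $X_E$ for the set of efficient points. For a continuous convex function $f$ we study the problem

$$\max\{f(x):x\in X_E\}.\tag{1.1}$$

Muu and Luc [8] turned (1.1) into the maximization of the convex function $f-Nr$ over $X$, where

$$r(x):=\max\{\mathbf 1^T(Cy-Cx):Cy\ge Cx,\ y\in X\}$$

is Benson's function [1]. They showed that a finite $N$ suffices, and for $f(x)=\varphi(Cx)$ they bounded it by the derivative of $\varphi$. For general $f$ their bound involves the least positive value of $r$ at a vertex, which depends on $C$ and can be arbitrarily small. Exactness was later extended to other concave constraints and linked to error bounds [6, 7], and a finite concave extension of $r$ was given in [3]. We know of no earlier bound that applies to every penalty computable from $r$.

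This note determines how much can be gained by replacing $r$ with another concave function whose zero set is $X_E$, when $C$ is accessible only through an oracle. A small parameter can always be obtained by rescaling the penalty, so we measure the product $\kappa$ of the parameter and the Lipschitz constant of the penalty. Let $X=[0,1]^n$ and $\operatorname{rank}C\le k$.

* If the penalty can be evaluated to relative accuracy $k^{-2}$ from $Q$ values of $r$, where $k\le Q\le\exp(ck)$, then $\kappa\ge\exp(c\sqrt{k/\ln Q})$ for some $C$. Here $c>0$ is an absolute constant, and $C$ may have exponentially many rows. If only tests of the form "$x\in X_E$?" are used, $3k$ rows suffice.
* There is a penalty with $\kappa\le\exp(O(\sqrt k\,\ln^2 2n))$ which a randomized procedure evaluates to relative accuracy $\varepsilon$ with $(2n/\varepsilon)^{O(1)}$ such tests. It is exact for every convex $f$, with an explicit parameter independent of $C$.

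Thus, with polynomially many oracle calls and $k$ at least a fixed power of $n$, the best worst-case value of $\kappa$ is $\exp(k^{1/2+o(1)})$. The lower bound says nothing about procedures that read the entries of $C$.

Three ideas are borrowed. Hiding a structure by making a set function ignore it on typical queries is familiar from submodular optimization [10]. Adding up many undetectable steps is the method of Kornowski and Shamir [5] in their lower bound for smoothing Lipschitz functions. Proposition 4.1 is a variant of Talagrand's estimates for monotone Boolean functions [9].

## 2. CONCAVE PENALTIES AND THEIR CONDITION NUMBER

We assume $X_E\neq X$ throughout. A point is efficient iff it maximizes $\lambda^TCx$ over $X$ for some $\lambda>0$ [4]. Hence $X_E$ is a union of faces, and a face lies in $X_E$ iff one of its relative interior points does.

**Definition 2.1.** A *concave penalty* is a concave Lipschitz function $\rho:X\to[0,\infty)$ whose zero set is $X_E$. Let $L(\rho)$ be its Lipschitz constant in the maximum norm, and $M(\rho)$ its least value at an inefficient vertex ($+\infty$ if there is none). Its *condition number* is $\kappa(\rho):=L(\rho)/M(\rho)$.

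Put $\Delta(f):=\max_Xf-\min_Xf$ and consider the convex maximization problem

$$\max\{f(x)-N\rho(x):x\in X\}.\tag{2.1}$$

The first part of the next statement is the argument of [8].

**Proposition 2.1.** (i) *If $N>\Delta(f)/M(\rho)$, then (1.1) and (2.1) have the same optimal solutions.*

(ii) *Let $X=[0,1]^n$ and $M(\rho)<\infty$. There is a convex $f$ with $\Delta(f)=1$ for which the optimal values differ whenever $N<1/M(\rho)$.*

*Proof.* (i) Let $f^*$ be the value of (1.1) and take $\Delta(f)/M(\rho)<N'<N$. The convex function $f-N'\rho$ is at most $f^*$ at every vertex, hence on $X$. So $f-N\rho<f^*$ outside $X_E$, while $f-N\rho=f$ on $X_E$.

(ii) Take an inefficient vertex $v$ with $\rho(v)=M(\rho)$, and let $f(x)=\max\{0,1-\|x-v\|_1\}$. Then $f=0$ on $X_E$, whereas $f(v)-N\rho(v)>0$. □

On the cube, $\kappa(\rho)$ is therefore the Lipschitz constant that the term $N\rho$ must reach in order to serve all convex objectives of unit range. For Benson's function it is unbounded, as $C=(1,\epsilon)$ on the square shows. The $\ell_1$-distance to $X_E$ on the cube is a minimum of affine functions, one for each efficient face, so it is a concave penalty with $\kappa\le n$. Well-conditioned penalties thus exist, and the question is whether they can be evaluated.

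**Definition 2.2.** Let a concave penalty $\rho_C$ be assigned to each matrix $C$ of a given class. This assignment is a *$(Q,\varepsilon)$-scheme* if one randomized procedure, for every such $C$ and every input $x\in X$, returns with probability at least $2/3$ a number between $(1-\varepsilon)\rho_C(x)$ and $(1+\varepsilon)\rho_C(x)$. The procedure learns about $C$ only through at most $Q$ adaptive oracle calls at points $y\in X$. The *value oracle* returns $r(y)$, and the *efficiency test* tells whether $y\in X_E$. Other computation is unrestricted.

Write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. A *monotone function* will mean a nondecreasing map $\chi:2^{[m]}\to\{0,1\}$ with $\chi(\emptyset)=0$ and $\chi([m])=1$. For $y\in R^m_+$ put

$$t_\chi(y):=\max_{\chi(S)=1}\ \min_{j\in S}y_j .$$

This function is nondecreasing and positively homogeneous, and $t_\chi(y+a\mathbf 1)=t_\chi(y)+a$ for $a\ge0$.

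We use two standard bounds [2] for a sum $Z$ of at most $m$ independent centered variables. If each lies in an interval of length $l$, then $\Pr[Z>a]\le\exp(-2a^2/(ml^2))$ (Hoeffding). If each has modulus at most 1 and $Z$ has variance $V$, then $\Pr[Z>a]\le\exp(-a^2/(2V+2a/3))$ (Bernstein).

## 3. LOWER BOUND FOR THE CONDITION NUMBER

We first realize monotone functions as efficient sets. Call a monotone function on $2^{[\nu]}$ *simple* if it has the form $T_1\vee T_2\vee(T_3\wedge T_4)$, where $T_l(S)$ is a condition $\sum_{i\in S}\omega^l_i\ge b_l$ with $\omega^l\ge0$ and $b_l>0$.

**Proposition 3.1.** *Let $\chi$ be simple.*

(i) *For some $(9\nu\times4\nu)$-matrix, a point $(x,\zeta)\in[0,1]^\nu\times[0,1]^{3\nu}$ is inefficient iff $\chi(\operatorname{supp}x)=1$ and all entries of $\zeta$ are positive.*

(ii) *For some matrix with $\nu$ columns, $x\in[0,1]^\nu$ is inefficient iff $\chi(\operatorname{supp}x)=1$. Moreover, $r(x)$ can be computed from $x$ and $\nu$ values of $\chi$, by a rule independent of $\chi$.*

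*Proof.* Suppose that $D=\{z:Cz\le0\}$ lies in the nonnegative orthant. Then $C$ is injective, and a point of the cube is inefficient iff it is componentwise at least some nonzero $z\in D$.

(i) For $z=(u,\zeta^1,\zeta^2,\zeta^3)\in R^{4\nu}$ put $u^j:=\zeta^j-(\mathbf 1^Tu)\mathbf 1$. Define $D$ by

$$u^1,u^2,u^3\ge0,\qquad u=u^1+u^2+u^3,\qquad b_l\,u^j_i\le(\omega^l)^Tu^j,$$

where $i\in[\nu]$ and $(j,l)\in\{(1,1),(2,2),(3,3),(3,4)\}$. These conditions amount to $9\nu$ inequalities.

A nonzero $z\in D$ has some $u^j\ne0$, so all entries of $\zeta^1,\zeta^2,\zeta^3$ are positive. Choosing $i$ with $u^j_i$ largest shows that $\operatorname{supp}u^j$ satisfies the $j$-th term of $\chi$. Hence $\chi(\operatorname{supp}u)=1$. Conversely, if $S$ satisfies the $j$-th term, we obtain an element of $D$ by taking $u=u^j=\mathbf 1_S$ and the other two of $u^1,u^2,u^3$ zero.

(ii) Let $D$ consist of all $u\ge0$ with

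$$\mathbf 1^Tu\le\nu\,2^{|S|}\sum_{i\notin S}u_i\quad\text{whenever }\chi(S)=0.\tag{3.1}$$

As rows of $C$ take the corresponding vectors $\mathbf 1-\nu2^{|S|}\mathbf 1_{[\nu]\setminus S}$, together with negative multiples of the unit vectors, chosen so that every column sums to $-\nu3^\nu$. This is possible because $\sum_{S\not\ni i}2^{|S|}=3^{\nu-1}$.

A nonzero $u\in D$ has $\chi(\operatorname{supp}u)=1$, and $\mathbf 1_S\in D$ whenever $\chi(S)=1$. This identifies the efficient set. Furthermore,

$$r(x)=\nu3^\nu\max\{\mathbf 1^Tu:u\in D,\ u\le x\}.$$

Order the indices so that $x_1\ge\dots\ge x_\nu$. If $u\ge0$ is ordered in the same way, it suffices to check (3.1) for initial segments $S$. Indeed, deleting the largest index from any other $S$ halves $2^{|S|}$ and at most doubles $\sum_{i\notin S}u_i$.

Now take any feasible $u$, and choose $\theta\ge0$ so that the vector $\bar u$ with entries $\min\{x_i,\theta\}$ has the same sum. Let $S$ be an initial segment with $\chi(S)=0$. If $x_i\le\theta$ for all $i\notin S$, then $\sum_{i\notin S}\bar u_i\ge\sum_{i\notin S}u_i$. Otherwise $\sum_{i\notin S}\bar u_i\ge\theta\ge\mathbf 1^T\bar u/\nu$. In both cases (3.1) holds for $\bar u$. The maximum may therefore be taken over these truncations of $x$, which requires $\chi$ only on initial segments. □

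Next we construct a sequence of monotone functions in which neighbours are linked by a third function that is hard to tell from either. Fix an integer $R\ge2$ and put $\sigma=1/R$, $\beta=\arcsin\sigma$. For angles $\psi=(\psi_1,\dots,\psi_\nu)$ and $0\le\theta\le1/2$ define

$$Y(S):=\sum_{i\in S}\cos\psi_i-\frac\nu5,\qquad\chi_{\psi,\theta}(S)=1\iff|S|+\theta\,Y(S)_+\ge\frac\nu2 .$$

Let the $\psi_i$ be independent and uniform modulo $2\pi$, and let $\xi\in\{-1,1\}^\nu$ be uniform and independent of $\psi$. Assume $\theta':=\theta+\sigma/2\le1/2$ and set

$$\psi':=\psi+2\beta\xi,\qquad w_i:=\xi_i\sin(\psi_i+\beta\xi_i),\qquad W(S):=\sum_{i\in S}w_i .$$

Then $\psi'$ is also uniform and independent of $\xi$. Define $Y'$ from $\psi'$ as $Y$ is defined from $\psi$, and let

$$\hat\chi(S)=1\iff|S|+\max\Big\{0,\ \theta Y(S),\ \theta'Y'(S)-\tfrac12W(S)_+\Big\}\ge\frac\nu2 .\tag{3.2}$$

Since $\theta'\le1/2$ and $|w_i|\le1$, all these functions are simple.

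**Proposition 3.2.** *For every $S\subset[\nu]$, both*

$$\Pr[\hat\chi(S)\ne\chi_{\psi,\theta}(S)\mid\psi]\quad\text{and}\quad\Pr[\hat\chi(S)\ne\chi_{\psi',\theta'}(S)\mid\psi']$$

*are at most $\exp(-\nu/(50R^2))$.*

*Proof.* The addition formulas give

$$\cos\psi_i'=\cos\psi_i-2\sigma w_i,\tag{3.3}$$

$$w_i=\sigma\cos\psi_i+\xi_i\cos\beta\sin\psi_i=-\sigma\cos\psi_i'+\xi_i\cos\beta\sin\psi_i'.\tag{3.4}$$

We omit the argument $S$. By (3.3), $Y'=Y-2\sigma W$.

Given $\psi$, formula (3.4) and Hoeffding's inequality with $a=\sigma\nu/5$ show that $W\ge\sigma Y$, except with the stated probability. In that case $Y'\le(1-2\sigma^2)Y\le Y_+$ and $W_+\ge\sigma Y_+$. The third term of the maximum in (3.2) is then at most $(\theta'-\sigma/2)Y_+$, so the maximum equals $\theta Y_+$.

Given $\psi'$, we have in the same way $W\le-\sigma Y'$, except with the stated probability. Then $Y\le(1-2\sigma^2)Y'\le Y'_+$, and $W_+=0$ if $Y'\ge0$. So the maximum equals $\theta'Y'_+$. □

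We can now prove the lower bound.

**Proposition 3.3.** *There is an absolute constant $c>0$ with the following property. Let $X=[0,1]^n$, $2\le k\le n$ and $k\le Q\le\exp(ck)$. Every $(Q,k^{-2})$-scheme for the matrices of rank at most $k$, with either oracle, satisfies*

$$\kappa(\rho_C)\ge\exp\big(c\sqrt{k/\ln Q}\big)$$

*for some $C$. For the efficiency test, $C$ can be taken with at most $3k$ rows.*

*Proof.* Put

$$\nu=\lfloor k/4\rfloor,\qquad R=\big\lfloor\sqrt{\nu/(250\ln Q)}\big\rfloor,\qquad\varepsilon=k^{-2},\qquad\eta=1/200 .$$

By taking $c$ small we may assume that $R$ and $\nu$ exceed any fixed constant. We shall move a point and the efficient set together in $R$ steps, and show that the penalty grows more slowly than the distance between them.

*Step 1. Reduction to monotone functions.* For each simple $\chi$ fix a matrix from Proposition 3.1, using (i) for the efficiency test and (ii) for the value oracle. Append zero columns to obtain a matrix $C$ with $n$ columns, and put $\rho_\chi(x):=\rho_C(x,1,\dots,1)$ for $x\in[0,1]^\nu$. One run of the procedure can be simulated with at most $\nu Q\le Q^2$ values of $\chi$. Let $\kappa$ be the largest condition number of these finitely many $\rho_C$. We may assume $\ln\kappa\le\nu$.

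We have

$$M(\rho_C)\,t_\chi(x)\le\rho_\chi(x)\le L(\rho_C)\,t_\chi(x).$$

The left inequality follows from concavity and $x=\int_0^1\mathbf 1_{\{i:x_i\ge a\}}\,da$. The right one holds because setting to zero all coordinates not exceeding $t_\chi(x)$ produces a zero of $\rho_\chi$. Since $t_\chi(\mathbf 1)=1$, the function $\Phi_\chi(x):=\ln(\rho_\chi(x)/\rho_\chi(\mathbf 1))$ satisfies

$$|\Phi_\chi(x)-\ln t_\chi(x)|\le\ln\kappa\qquad(x>0).\tag{3.5}$$

Define the point $x(\psi)$ and the numbers $h_0,\dots,h_R$ by

$$x_i(\psi):=\tfrac14\exp\big(\eta R(\cos\psi_i-1)\big),\qquad h_j:=\mathbb E\,\Phi_{\chi_{\psi,\,j/(2R)}}(x(\psi)).$$

Note that $\ln(4t_\chi(x(\psi)))$ always lies in $[-2\eta R,0]$.

*Step 2. The total increase.* By the law of large numbers, the following hold with probability tending to 1 as $\nu\to\infty$.

* Fewer than $\nu/2$ indices have $\cos\psi_i>1/40$.
* The set $S=\{i:\cos\psi_i\ge1/8\}$ has $|S|\ge0.45\nu$ and $Y(S)\ge0.1\nu$. The limiting values of $|S|/\nu$ and $Y(S)/\nu$ are $\arccos(1/8)/\pi>0.46$ and $\sqrt{63}/(8\pi)-1/5>0.11$.

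In that case $\ln(4t_\chi(x(\psi)))$ is at most $\eta R(1/40-1)$ for $\chi=\chi_{\psi,0}$, and at least $\eta R(1/8-1)$ for $\chi=\chi_{\psi,1/2}$. For large $\nu$, (3.5) therefore gives

$$h_R-h_0\ge0.09\,\eta R-2\ln\kappa.\tag{3.6}$$

*Step 3. Indistinguishability.* Fix $j<R$ and $\theta=j/(2R)$. Let $\rho,\hat\rho,\rho'$ be the functions $\rho_\chi$ belonging to $\chi_{\psi,\theta},\hat\chi,\chi_{\psi',\theta'}$. Say that two functions *agree* at a point if each is at most $1+3\varepsilon$ times the other there.

Fix $\psi$ and an input point. The bound in Proposition 3.2 is at most $Q^{-5}$. So for fixed internal randomness, the runs for $\chi_{\psi,\theta}$ and $\hat\chi$ differ with probability at most $Q^{-3}$ over $\xi$. By Markov's inequality, for all but a fraction $3Q^{-3}$ of the vectors $\xi$, they differ with probability less than $1/3$ over the internal randomness. For such $\xi$ some common output is accurate for both penalties, so $\rho$ and $\hat\rho$ agree at the point. The same holds for $\rho'$ and $\hat\rho$, given $\psi'$.

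Put $x=x(\psi)$ and $x'=x(\psi')$. Given $\psi$, choose $y$ independently of $\xi$ and uniformly in the box $|y_i-x_i|\le\eta^2x_i$. Let

$$\tau:=\eta^2/\nu,\qquad z:=(1-\tau)y+\tau x'.$$

By (3.3), $x_i'=x_i\exp(-2\eta w_i)$, so $|x'_i-x_i|\le x_i$. Hence $z$ lies in the box $|z_i-x_i|\le(\eta^2+\tau)x_i$, which does not depend on $\xi$. Given $\psi$ and $\xi$, the point $z$ is uniform on a part of this box of relative volume $((1-\tau)/(1+1/\nu))^\nu\ge1/3$. Disagreement of $\rho$ and $\hat\rho$ at $z$ thus has probability at most $9Q^{-3}$.

Let $\mathcal A$ be the event that $\hat\rho$ agrees with $\rho$ at $y,z,\mathbf 1$ and with $\rho'$ at $x',\mathbf 1$. We conclude that $\Pr\mathcal A\ge1-21Q^{-3}$.

*Step 4. The increase in one step.* If $g\ge0$ is concave on $[0,1]^\nu$, $u\in(0,1/2]^\nu$ and $0<\gamma\le1$, then

$$|v_i-u_i|\le\gamma u_i\ \text{ for all }i\quad\Longrightarrow\quad g(v)\le(1+\gamma)g(u).\tag{3.7}$$

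Indeed, $(1+\gamma)u=v+\gamma\bar u$, where $\bar u=u-(v-u)/\gamma$ lies in the cube. In particular $\rho(y),\rho(z)\le2\rho(x)$.

Let $\ell$ be the affine function tangent to $\rho$ at $y$, which exists almost surely. It does not depend on $\xi$, and $\ell\ge\rho\ge0$ on the cube. On $\mathcal A$, concavity of $\hat\rho$ yields

$$\tau\hat\rho(x')\le\hat\rho(z)-(1-\tau)\hat\rho(y)\le\rho(z)-(1-\tau)\rho(y)+12\varepsilon\rho(x)\le\tau\ell(x')+12\varepsilon\rho(x).$$

Consequently, on $\mathcal A$,

$$\frac{\rho'(x')/\rho'(\mathbf 1)}{\rho(x)/\rho(\mathbf 1)}\le U:=(1+3\varepsilon)^3\Big(\frac{\ell(x')}{\rho(x)}+\frac{12\varepsilon}{\tau}\Big).$$

By (3.4), $|\mathbb E_\xi w_i|\le\sigma$. Since $|e^a-1-a|\le a^2$ for $|a|\le1$, we get for $R\ge400$

$$|\mathbb E_\xi x_i'-x_i|\le(2\eta\sigma+4\eta^2)x_i\le5\eta^2x_i,$$

and so $|\mathbb E_\xi x'_i-y_i|\le7\eta^2y_i$. Applying (3.7) to $\ell$ and then to $\rho$ gives

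$$\mathbb E_\xi\,\ell(x')=\ell(\mathbb E_\xi x')\le(1+7\eta^2)\rho(y)\le(1+7\eta^2)(1+\eta^2)\rho(x).$$

As $\varepsilon/\tau\le1/(\eta^2\nu)$, it follows that $\mathbb EU\le1+9\eta^2$ for large $\nu$. On $\mathcal A$ we use $\ln U\le U-1$. Outside $\mathcal A$ we use $U\ge0$ and (3.5). For large $\nu$ this gives

$$h_{j+1}-h_j\le9\eta^2+21Q^{-3}(1+2\eta R+2\ln\kappa)\le10\eta^2 .$$

Summing over $j$, we obtain $h_R-h_0\le0.05\,\eta R$. Together with (3.6) this shows $\ln\kappa\ge\eta R/50$. □

## 4. A MATCHING PENALTY AND DIMENSION REDUCTION

Write $X=\{x:s_j(x)\ge0,\ j\in[m]\}$, where the $s_j$ are affine and 1-Lipschitz in the maximum norm. Let $\delta$ be the least positive value of an $s_j$ at a vertex. We treat two cases together.

* In the *general case*, $X$ and $C$ are arbitrary.
* In the *cube case*, $s(x)=(x,\mathbf 1-x)$, so $m=2n$ and $\delta=1$, and $\operatorname{rank}C\le k$ for a given $k\le n$.

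For $S\subset[m]$ let $X_S$ be the face on which $s_j=0$ for all $j\notin S$. Put $\chi(S)=0$ if $X_S\subset X_E$, which includes $X_S=\emptyset$, and $\chi(S)=1$ otherwise. This is a monotone function, and each value costs at most one efficiency test. With $t:=t_\chi$ we have $t(s(x))=0$ iff $x\in X_E$, and $t(s(v))\ge\delta$ at every inefficient vertex $v$. The function $t$ need not be concave, so we replace it by a smoothed version.

For a number $a\ge2$ chosen below, define

$$\alpha:=\frac1{1+a},\qquad\Lambda:=2(10m^5)^{1/\alpha},\qquad q_j:=\frac{y_j^\alpha}{y_j^\alpha+10m},\qquad v_j:=q_j(1-q_j),$$

where $y\in R^m_+$. Note that $q_j\le1/(5m)$ if $y_j\le2$, and $q_j\ge1-m^{-4}$ if $y_j\ge\Lambda/2$.

Let $\mathbf S$ contain each $j$ independently with probability $q_j$. Then $P(q):=\mathbb E\,\chi(\mathbf S)$ is multilinear, and we write $P_i\ge0$ and $P_{ij}$ for its partial derivatives. Put

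$$G(y):=P(q)+\frac1{4m}\sum_jq_j .$$

The function $G$ is continuous and nondecreasing, and union bounds give

$$t(y)\le2\ \Rightarrow\ G(y)\le0.45,\qquad t(y)\ge\Lambda\ \Rightarrow\ G(y)\ge7/8.\tag{4.1}$$

Let $\Omega:=R^m_+$ in the general case, and $\Omega:=\{y\ge0:y_l+y_{n+l}\ge\Lambda\text{ for all }l\in[n]\}$ in the cube case.

**Proposition 4.1.** *One can choose $a=O(\sqrt{m\ln m})$ in the general case, and $a=O(\sqrt k\,\ln m)$ in the cube case, so that for all $y\in\Omega$ and all $i$*

$$\sum_{j\ne i}v_j|P_{ij}|\le a\Big(P_i+\frac1{4m}\Big).\tag{4.2}$$

*With this choice, which depends only on $m$ and $k$, the function $G$ is concave on $\Omega$.*

*Proof.* Let $\Pi:=\chi(\mathbf S\cup\{i\})-\chi(\mathbf S\setminus\{i\})\in\{0,1\}$. Then $\mathbb E\Pi=P_i$, and $\mathbb E[\Pi(1_{j\in\mathbf S}-q_j)]=v_jP_{ij}$ for $j\ne i$. For $B\subset[m]\setminus\{i\}$ put $Z:=\sum_{j\in B}\operatorname{sign}(P_{ij})(1_{j\in\mathbf S}-q_j)$. Then

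$$\sum_{j\in B}v_j|P_{ij}|=\mathbb E[\Pi Z]\le aP_i+m\Pr[Z>a].\tag{4.3}$$

In the general case take $B=[m]\setminus\{i\}$ and $a=\max\{2,\sqrt{2m\ln m}\}$. Hoeffding's inequality gives $\Pr[Z>a]\le m^{-4}$, and (4.2) follows.

In the cube case choose from each pair $\{l,n+l\}$ a *major* index $j$ with $y_j\ge\Lambda/2$, and call the other one *minor*. Let $I$ be the set of minor indices outside the pair containing $i$. For $j\in I$ let $c_j$ be the column of $C$ belonging to its pair.

Suppose that $j\in I\setminus S$, that $S$ contains all major indices outside the pair of $i$, and that $c_j\in\operatorname{span}\{c_l:l\in S\cap I\}$. We claim that $\chi(S\cup\{j\})=\chi(S)$. This is clear if $\chi(S)=1$. If $X_S$ is empty, so is $X_{S\cup\{j\}}$. Otherwise some $\lambda^TCx$ with $\lambda>0$ is maximal throughout $X_S$. Then $\lambda^Tc_l=0$ for $l\in S\cap I$, so $\lambda^Tc_j=0$ and $X_{S\cup\{j\}}\subset X_E$. The claim implies

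$$|P_{ij}|\le nm^{-4}+\Pr\big[c_j\notin\operatorname{span}\{c_l:l\in\mathbf S\cap I,\ l\ne j\}\big]\qquad(j\in I).\tag{4.4}$$

Let $J=\lceil4\log_2m\rceil$, and let $\mathbf S_1$ contain each $l\in I$ independently with probability $q_l/J$. Denote by $\pi_j$ the probability in (4.4) with $\mathbf S_1$ in place of $\mathbf S$. In any family of columns of $C$, at most $k$ lie outside the span of the others. Hence

$$\sum_{j\in I}\pi_jq_j/J\le k.$$

The union of $J$ independent copies of $\mathbf S_1$ contains each $l$ independently with probability at most $q_l$. So the probability in (4.4) is at most $\pi_j^J$.

The indices $j\in I$ with $\pi_j\le1/2$ therefore contribute at most $n(n+1)m^{-4}/4\le m^{-2}/8$ to the left side of (4.2). Let $B$ consist of all other indices different from $i$. Then $\sum_{j\in B}v_j\le2kJ+1$, and Bernstein's inequality gives $\Pr[Z>a]\le m^{-4}$ for some $a=O(\sqrt k\,\ln m)$ with $a\ge2$. Since $m^{-3}+m^{-2}/8\le a/(4m)$, inequality (4.3) proves (4.2).

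Finally, at a point $y\in\Omega$ with positive entries, differentiation gives

$$y_iy_j\,\partial_{ij}G=\alpha^2v_iv_jP_{ij}\qquad(i\ne j),$$

$$y_i^2\,\partial_{ii}G=\Big(P_i+\frac1{4m}\Big)\big(\alpha^2(1-2q_i)-\alpha\big)v_i\le-a\alpha^2v_i\Big(P_i+\frac1{4m}\Big).$$

By (4.2), the matrix $(y_iy_j\partial_{ij}G)$ is diagonally dominant with nonpositive diagonal. So the Hessian of $G$ is negative semidefinite at $y$. Concavity extends to all of $\Omega$ by continuity. □

Define

$$K:=\{y\in\Omega:G(y)\ge1/2\},\qquad\gamma(s):=\sup\big(\{0\}\cup\{\mu>0:\mathbf 1+s/\mu\in K\}\big)\quad(s\in R^m_+),$$

and put $\rho_C(x):=\Lambda\,\gamma(s(x))$.

**Proposition 4.2.** *The function $\rho_C$ is a concave penalty with $M(\rho_C)\ge\delta$ and*

$$L(\rho_C)\le\Lambda^2=\begin{cases}\exp(O(\sqrt m\,\ln^{3/2}m))&\text{in the general case,}\\ \exp(O(\sqrt k\,\ln^2 2n))&\text{in the cube case.}\end{cases}$$

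*For $0<\varepsilon<1$ these penalties form a $((m/\varepsilon)^{O(1)},\varepsilon)$-scheme with the efficiency test. With $\rho=\rho_C$, Problems (1.1) and (2.1) have the same optimal solutions whenever $N>\Delta(f)/\delta$.*

*Proof.* The set $K$ is closed and convex, and $K+R^m_+\subset K$. By (4.1),

$$\{y:t(y)\ge\Lambda\}\subset K\subset\{y:t(y)>2\}.$$

In the cube case the first inclusion also uses the fact that a set with $\chi(S)=1$ meets every pair $\{l,n+l\}$. Since $t(\mathbf 1+s/\mu)=1+t(s)/\mu$, we obtain $t/\Lambda\le\gamma\le t$. The function $\gamma$ is nondecreasing and positively homogeneous. By convexity of $K$ it is superadditive, hence concave. So $\rho_C$ is concave with zero set $X_E$, and $M(\rho_C)\ge\delta$.

To bound the Lipschitz constant, let $s'\le s+d\mathbf 1$ with $d>0$. Put $\mu=\gamma(s')$ and $\mu'=\mu-\Lambda d$. We show $\gamma(s)\ge\mu'$, and may assume $\mu'>0$. Then $t(s)\ge\mu-d\ge\mu'$, so $\Lambda s/\mu'\in K$. Hence $K$ contains the left side of

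$$\frac{\mu}{\mu+d}\Big(\mathbf 1+\frac{s'}\mu\Big)+\frac d{\mu+d}\cdot\frac{\Lambda s}{\mu'}\ \le\ \mathbf 1+\frac{\mu}{\mu+d}\cdot\frac s{\mu'}\ \le\ \mathbf 1+\frac s{\mu'} .$$

It follows that $\gamma(s)\ge\mu'$, and therefore $L(\rho_C)\le\Lambda^2$.

To evaluate $\rho_C(x)$, put $s=s(x)$ and find $t(s)$ by sorting and at most $m$ tests. If $t(s)=0$, return 0. Otherwise consider

$$H(u):=G\big(\mathbf 1+e^us/t(s)\big),\qquad0\le u\le\ln\Lambda .$$

By (4.1), $H(0)<1/2<H(\ln\Lambda)$. One coordinate of the argument is $y_j=1+e^u\in[2,2\Lambda]$, so $1\le y_j^\alpha\le40m^5$. Its term in $\frac1{4m}\sum q_j$ alone gives $H'(u)\ge\alpha v_j/(8m)\ge m^{-O(1)}$.

Let $u^*$ solve $H(u^*)=1/2$. Then $\gamma(s)=t(s)e^{-u^*}$ in the general case. In the cube case $\gamma(s)$ is the smaller of this number and $1/(\Lambda-2)$. By the bound on $H'$, bisection locates $u^*$ within $\varepsilon/2$ from polynomially many estimates of $H$ with additive error $\varepsilon m^{-O(1)}$. Each sample of $\chi(\mathbf S)$ costs at most one test. By Hoeffding's inequality, $(m/\varepsilon)^{O(1)}$ samples make all the estimates this accurate with probability at least $2/3$.

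The last assertion follows from Proposition 2.1. □

**Corollary 4.3.** *Fix $\vartheta>0$, and let $X=[0,1]^n$ and $n^\vartheta\le k\le n$. Let $Q=n^A$, where $A$ is a sufficiently large constant. For either oracle, the best worst-case condition number of a $(Q,k^{-2})$-scheme for the matrices of rank at most $k$ is $\exp(k^{1/2+o(1)})$ as $n\to\infty$.*

*Proof.* Combine Propositions 3.3 and 4.2. □

**Remark.** On the cube, the function $t(s(x))$ has zero set $X_E$, is 1-Lipschitz, equals 1 at every inefficient vertex, and needs at most $2n$ tests. The exponential loss in Corollary 4.3 is therefore caused by the concavity of the penalty, which is what makes (2.1) a convex maximization problem. Proposition 3.3 does not cover formulations with additional variables, or penalties required to vanish only at the efficient vertices.
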